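# The Population Selected by Wasserstein Calibration of Digital Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can be generalized to a population known only through summaries by reweighting a synthetic sample of digital twins (DTs). Li, Ma, and Wang choose weights that match the summaries and minimize the Wasserstein-1 distance to the trial, with a dispersion penalty $\gamma$ to break ties. We ask which population this procedure represents when the summaries are covariate means and every twin has its own weight. Ties are then extensive, and the sample can break them differently from the penalty. We classify the limits for all vanishing penalties in every dimension $d\ge2$, with $n$ trial units and $N$ twins. When the intended weight is bounded away from zero, it is an isotonic regression of the density ratio up to a linear term, and its population is recovered if and only if $\gamma n^{2/(d-1)}\to\infty$. At and below this threshold, the calibrated sample converges to other populations. Below it, the limits form an explicit family indexed by $\gamma N^{(d+1)/(d-1)}/n$. Drawing more twins from the same generator can therefore change the estimand, and two vanishing penalties can give treatment effects of opposite sign.

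## 1 Introduction

A randomized controlled trial (RCT) identifies how a treatment effect varies with baseline covariates. An average treatment effect (ATE) for another population also requires the covariate distribution of that population, of which often only a few means are published. Classical calibration fills in the missing distribution by reweighting the trial [Deville and Särndal, 1992, Hainmueller, 2012]. Li et al. [2026] reweight generated DTs instead. Among the weights that reproduce the summaries, they keep those closest to the trial in Wasserstein-1 distance, and from these they select the least dispersed.

The last step matters. Every way of pushing the trial distribution in the direction of the reported means has the same Wasserstein-1 cost, so the tie-breaking rule defines the estimand. The consistency theorem of Li et al. [2026] restricts the weights to a class with controlled entropy and assumes that the penalty dominates the sampling error of the criterion. It leaves open how much penalty flexible weights need, and what is estimated when the penalty is too small.

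Existing theory for transport weights does not settle this. With an observed target sample, unpenalized Wasserstein weights are nearest-neighbor weights and recover that target [Reygner and Touboul, 2020, Lang et al., 2026]. The balance constraints of Dunipace [2021] and Burman et al. [2026] also refer to an observed target. Chakraborty et al. [2023] and Hu and Tabak [2026] use transport to construct distributions under constraints. The closest mathematical results identify the plan that entropic regularization selects in Monge's problem with two prescribed marginals [Di Marino and Louet, 2018, Aryan and Ghosal, 2025, Nutz and Zhong, 2026]. The factor $t^{(d-1)/2}$ in our limits has the same geometric origin as the one in the last two papers. Nutz and Zhong [2026] allow sampled marginals whose Wasserstein error, which is at least of order $n^{-1/d}$, is negligible relative to the regularization. In our problem a marginal is being selected, and all transitions occur far below that scale.

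Our contributions are as follows.

1. We solve the population problem. The selected weight is given by isotonic regression along parallel lines, and all covariates orthogonal to the mean shift keep their trial distribution.
2. We find the exact penalty threshold for consistency, $n^{-2/(d-1)}$, without restricting the class of weights. Additional twins do not lower it.
3. We prove convergence at and below the threshold. Below it, we give the limits explicitly and find a second transition governed by the number of twins.

Section 2 defines the calibration problem and the candidate limits. Section 3 states the results, Section 4 works out two examples, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Method

We first specialize the procedure of Li et al. [2026] to reported means, and then construct the populations that arise as its limits. We write $Pg=\int g\,dP$, $\bar x(P)$ for the mean of $P$, and $W_1$ for the Wasserstein-1 distance with Euclidean cost.

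### 2.1 Calibration with reported means

The trial covariates $X_1,\dots,X_n$ have law $P_1$, and the twins $Z_1,\dots,Z_N$ have law $P_0$, both on $\mathcal X\subset\mathbb R^d$. Their empirical distributions are $\widehat P_1$ and $\widehat P_0$. Let $\Pi$ be the orthogonal projection onto the subspace $L$ of reported covariates, and let $m\in L$ be the vector of reported means.

The target is represented as $\eta P_1+(1-\eta)\rho P_0$. The mixing proportion $\eta$, for example $n/(n+N)$, tends to some $\eta_0\in[0,1)$. The reweighted twins must then shift the reported trial means by

$$
\frac{m-\Pi\bar x(P_1)}{1-\eta_0}=Dv,\qquad |v|=1,\quad D\ge0 .
$$

The population problem is

$$
\min_{\rho\ge0,\ P_0\rho=1} W_1(P_1,\rho P_0)\quad\text{subject to}\quad \Pi\{\bar x(\rho P_0)-\bar x(P_1)\}=Dv. \tag{1}
$$

The oracle weight $\rho^*$ minimizes $P_0\rho^2$ among its solutions, and we set $Q^*=\rho^*P_0$.

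In the sample, let $S_n(\rho)=\Pi\{\bar x(\rho\widehat P_0)-\bar x(\widehat P_1)\}$ and $\widehat\Delta=\{m-\Pi\bar x(\widehat P_1)\}/(1-\eta)$. The estimator is any measurable choice of

$$
\widehat\rho\in\operatorname*{arg\,min}_{\rho\in[0,\infty)^N,\ \widehat P_0\rho=1}\Big\{W_1(\widehat P_1,\rho\widehat P_0)+\beta|S_n(\rho)-\widehat\Delta|^2+\gamma\widehat P_0(\rho-1)^2\Big\}. \tag{2}
$$

This is criterion (7) of Li et al. [2026] with unrestricted nonnegative weights. The value $\beta=\infty$ denotes exact matching. Put $\widehat Q=\widehat\rho\widehat P_0$. For a continuous conditional treatment effect $\mu$, the calibrated ATE is

$$
\widehat\tau=\eta\widehat P_1\mu+(1-\eta)\widehat Q\mu .
$$

We treat $\mu$ as known in order to isolate calibration. A uniformly consistent estimate of $\mu$ gives the same limits.

### 2.2 Candidate limit populations

Let $\alpha=(d-1)/2$, and let $\ell(x)=\max\{t\ge0:x+tv\in\mathcal X\}$. Moving a trial unit by $t$ along $v$ and by a small vector $y$ across $v$ costs about $t+|y|^2/(2t)$. The twins available at a given excess cost therefore fill a paraboloid, and long steps have more candidates than short ones. This motivates the following construction.

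Let $p_0$ be the density of $P_0$, and let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$. For an interior point $x$, define a measure $\Lambda_x$ on $(0,\ell(x))\times(0,\infty)$ by

$$
\Lambda_x(dt\times(0,r])=\omega\,p_0(x+tv)\,(2tr)^\alpha\,dt .
$$

Let $\{(t_k,r_k)\}$ be a Poisson process with this intensity. For $\kappa\in[0,\infty]$ and $\theta\in\mathbb R$, draw a step $T$ as follows.

- If $\kappa=0$, take $T=t_k$ for the point that minimizes $r_k-\theta t_k$.
- If $0<\kappa<\infty$, take $T=t_k$ with probability $(b+\theta t_k-r_k)_+/(2\kappa)$, where $b$ makes these probabilities sum to one.
- If $\kappa=\infty$, draw $T$ from the density below, where $b=b(x)$ makes it integrate to one:

$$
\frac{2^{\alpha-1}\omega}{\alpha+1}\,p_0(x+tv)\,t^{\alpha}\,(b+\theta t)_+^{\alpha+1},\qquad 0<t<\ell(x). \tag{3}
$$

Let $Q_{\kappa,\theta}$ be the law of $X+Tv$, where $X\sim P_1$ and $T$ is drawn at $x=X$.

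## 3 Theoretical investigations

In this section, we characterize the oracle weight, determine when it is recovered, and find the limit in the remaining cases. We write $\widehat Q\Rightarrow Q$ for weak convergence in probability. It implies that $\widehat\tau\to\eta_0P_1\mu+(1-\eta_0)Q\mu$ in probability.

**Assumption 1 (Sampling).** *The set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. The density $p_0$ is continuous and positive on $\mathcal X$. The law $P_1$ has a bounded density $p_1$ that is continuous almost everywhere. All observations are independent, $n\to\infty$, $n=O(N)$, and $\log N=o(n)$.*

Assumption 1 allows far more twins than trial units, since twins are cheap to generate.

**Assumption 2 (Interior mean shift).** *The shift satisfies $0<D<P_1\ell$.*

Assumption 2 says that the reported means differ from the trial means and can be reached by moving along $v$ without pushing every unit to the boundary.

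**Assumption 3 (Tuning).** *The deterministic penalties satisfy $\beta\to\infty$ and $\gamma\to0$. The values $\beta=\infty$ and $\gamma=0$ are allowed.*

These assumptions are in force throughout. Let $w=p_1/p_0$ and $s(x)=v\cdot x$. Let $\mathrm{Iso}$ be the projection in $L^2(P_0)$ onto the cone $\mathcal M$ of functions that are nondecreasing in direction $v$. It performs a weighted isotonic regression on each line parallel to $v$. Write $Q\succeq P_1$ if some coupling $(X,X')$ of $P_1$ and $Q$ has $X'-X\in\mathbb R_+v$ almost surely.

**Theorem 1 (Oracle weight).** *The solutions of (1) are the feasible weights with $\rho P_0\succeq P_1$. The oracle weight exists and is unique. For some $\theta\in\mathbb R$, the bounded function*

$$
\rho_\theta=\theta s+\mathrm{Iso}(w-\theta s)
$$

*satisfies $P_0(\rho_\theta s)=P_1s+D$. If this function is nonnegative, or if $\rho^*$ is bounded away from zero, then $\rho^*=\rho_\theta$.*

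Appendix A proves Theorem 1 using the cone duality for isotonic regression of Barlow and Brunk [1972]. Every solution gives the unreported covariates their joint trial distribution, however accurate the twins are. When $\rho^*$ is bounded away from zero, it is also the oracle weight of Li et al. [2026] for zero tolerance and any sufficiently large cap.

The behavior of the estimator depends on two quantities,

$$
a_n=\gamma\,n^{2/(d-1)},\qquad \kappa_n=\frac{\gamma\,N^{(d+1)/(d-1)}}{n}.
$$

**Theorem 2 (Sharp consistency threshold).**

*(a) If $a_n\to\infty$, then $N^{-1}\sum_j|\widehat\rho_j-\rho^*(Z_j)|\to0$ in probability, and hence $\widehat Q\Rightarrow Q^*$.*

*(b) Suppose that $\rho^*$ is bounded away from zero. If $a_n\not\to\infty$, then $\widehat Q\Rightarrow Q^*$ fails. In particular, $\widehat\tau$ is inconsistent for the oracle ATE for some smooth $\mu$.*

The lower bound in part (b) is also required by the bounded exponential tilts of Li et al. [2026]. The proof in Appendix C shows which people are lost. When $a_n$ is bounded, a boundary layer of thickness $t$ on the side opposite to $v$ receives limiting mass $o(t)$. For example, calibrating to a higher mean age depletes the youngest twins, even if the oracle gives them full weight.

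**Theorem 3 (Limits below the threshold).** *Suppose that $a_n\to0$ and $\kappa_n\to\kappa\in[0,\infty]$. There is a $\theta$ for which the step in Section 2.2 has $\mathbb ET=D$. All such $\theta$ give the same law $Q_\kappa=Q_{\kappa,\theta}$, and $\widehat Q\Rightarrow Q_\kappa$.*

Appendix D contains the proof. The limit is $Q_0$ when $\gamma=0$, and also whenever $N\asymp n$ and $a_n\to0$. Increasing $N$ with a positive penalty can move the limit through the family to $Q_\infty$.

**Theorem 4 (Limit at the threshold).** *Suppose that $a_n\to a\in(0,\infty)$ and $n/N\to\nu\in[0,\infty)$. Then $\widehat Q\Rightarrow Q^{a,\nu}$ for a deterministic law $Q^{a,\nu}\succeq P_1$ that depends on the tuning only through $a$ and $\nu$. If $\rho^*$ is bounded away from zero, then $Q^{a,\nu}\ne Q^*$.*

Theorem 4 is proved in Appendix E. Every sequence allowed by our assumptions has a subsequence covered by Theorem 2(a), 3, or 4, so the classification is exhaustive. Away from the two transitions, it reads as follows.

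| Size of the vanishing penalty | Limit of $\widehat Q$ |
|---|---|
| $\gamma\gg n^{-2/(d-1)}$ | $Q^*$ |
| $nN^{-(d+1)/(d-1)}\ll\gamma\ll n^{-2/(d-1)}$ | $Q_\infty$ |
| $\gamma\ll nN^{-(d+1)/(d-1)}$ | $Q_0$ |

## 4 Examples

In both examples, $P_0$ is uniform on $[0,1]^d$, the mean of the first coordinate $x_1$ is reported, and $\eta=n/(n+N)$.

### 4.1 Twins that need no calibration

Take $N=n$ and $p_1(x)=3/2-x_1$, and let the target be $(P_1+P_0)/2$. Then $D=1/12$ and $P_0\succeq P_1$, so $\rho^*\equiv1$. The unweighted pooled sample represents the target exactly. By Theorem 2, calibration preserves this consistency if and only if $\gamma n^{2/(d-1)}\to\infty$.

### 4.2 Three populations with the same summary

Take $d=3$, let $P_1$ be uniform on $\{x_1\le1/2\}$, and let $m=5/12$ and $N/n\to\infty$. Then $D=1/6$. The weight $3/2-x_1$ is feasible, and its law dominates $P_1$. Being affine in $x_1$, it has the least dispersion among all feasible weights, so it equals $\rho^*$.

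In (3), $\alpha=1$ and $\ell\ge1/2$. The choice of $\theta<0$ for which $b/|\theta|=5/12$ gives

$$
T\sim\tfrac5{12}\,\mathrm{Beta}(2,3),
$$

independently of $X$, and this step has mean $1/6$. The variance of $x_1$ is therefore $11/144$ under $Q^*$ and $4/144$ under $Q_\infty$. For $\mu(x)=(12x_1-5)^2-8$ and $N=n^2$, we obtain

$$
\widehat\tau\xrightarrow{p}3\quad\text{if }\gamma=n^{-1/2},\qquad\qquad \widehat\tau\xrightarrow{p}-4\quad\text{if }\gamma=n^{-2}.
$$

Now keep $\gamma=n^{-2}$ and use $N\approx n^{5/4}$ twins. The limit becomes $Q_0$, which differs from $Q^*$ by Theorem 2. It also gives positive mass to $\{x_1>11/12\}$, whereas $Q_\infty$ gives none. With the trial, generator, summary, and penalty unchanged, additional twins remove this subgroup from the limiting population.

## 5 Discussion

For unrestricted weights and reported means, the dispersion penalty and the number of twins help define the estimand. All the limits above match the reported means and lie at the same distance $D$ from the trial. A small calibration residual and a near-optimal Wasserstein distance thus do not show that the intended population was reached. The choice $\gamma=n^{-1/(d-1)}$ reaches it in every dimension $d\ge2$.

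The results concern continuous covariates, Euclidean cost, and uncapped empirical weights. They do not contradict the consistency theorem of Li et al. [2026] for restricted tilt classes. They also do not apply to that paper's main simulation, in which the summaries determine the band-constant weights. The limit in Theorem 4 is not explicit, and we do not derive convergence rates or confidence intervals.

## References

S. Aryan and P. Ghosal. Entropic selection principle for Monge's optimal transport. arXiv:2502.16370, 2025.

R. E. Barlow and H. D. Brunk. The isotonic regression problem and its dual. *Journal of the American Statistical Association*, 67:140–147, 1972.

A. Burman, M. Gamalo, P. Ghosal, and P. Kundu. Transporting randomized trial effects to real-world populations via Riesz-calibrated optimal transport. arXiv:2608.23453, 2026.

A. Chakraborty, A. Bhattacharya, and D. Pati. Constrained reweighting of distributions: an optimal transport approach. arXiv:2310.12447, 2023.

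J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382, 1992.

S. Di Marino and J. Louet. The entropic regularization of the Monge problem on the real line. *SIAM Journal on Mathematical Analysis*, 50:3451–3477, 2018.

E. Dunipace. Optimal transport weights for causal inference. arXiv:2109.01991, 2021.

J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 20:25–46, 2012.

Y. Hu and E. G. Tabak. Constrained density estimation via optimal transport. arXiv:2601.06830, 2026.

J. Lang, Q. Zhang, and Y. Liu. Minimum Wasserstein distance estimator under covariate shift: closed-form, super-efficiency and irregularity. arXiv:2601.07282, 2026.

Y. Li, X. Ma, and J. Wang. Integrating digital twins with randomized experiments. *NeurIPS*, 2026.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

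M. Nutz and C. Zhong. Entropic regularization of Monge's problem. arXiv:2604.21578, 2026.

S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

J. Reygner and A. Touboul. Reweighting samples under covariate shift using a Wasserstein distance criterion. arXiv:2010.09267, 2020.

J. E. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*. Springer, 1998.

# Technical appendices

## A Proof of Theorem 1

For a feasible $\rho$ and any coupling $(X,X')$ of $P_1$ and $\rho P_0$,

$$
\mathbb E|X'-X|\ge\mathbb E\,v\cdot(X'-X)=D,
$$

with equality exactly when $X'-X\in\mathbb R_+v$. The bound is attained by

$$
X'=X+\xi\,\ell(X)v,\qquad \xi=D/P_1\ell\in(0,1). \tag{4}
$$

This map contracts each chord parallel to $v$ by the factor $1-\xi$, so $X'$ has a bounded density. This proves the description of the solutions.

Using the inner product of $L^2(P_0)$, define

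$$
\mathcal K=\{\rho:\langle\rho-w,h\rangle\ge0\ \text{for all }h\in\mathcal M\},\qquad S(\rho)=\langle\rho-w,s\rangle .
$$

A nonnegative $\rho\in L^2(P_0)$ lies in $\mathcal K$ if and only if $\rho P_0\succeq P_1$. The coupling immediately gives membership. Conversely, let $x_\perp$ be the component of $x$ orthogonal to $v$, and test with $\pm\phi(x_\perp)$ and $\phi(x_\perp)\mathbf 1\{s>t\}$ for $\phi\ge0$. This gives equal transverse marginals and stochastic dominance on almost every line. Conditional quantiles then give the coupling.

The square-integrable solutions of (1) thus form the nonempty closed convex set $\{\rho\in\mathcal K:\rho\ge0,\ S(\rho)=D\}$. It has a unique element $\rho^*$ of least norm.

Let $H=\mathrm{Iso}(w-\theta s)$. It is bounded, because truncation preserves $\mathcal M$. The projection conditions for a cone give $\rho_\theta\in\mathcal K$ and $\langle\rho_\theta-w,H\rangle=0$. Hence, for $\rho\in\mathcal K$,

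$$
\langle\rho_\theta-\theta s,\rho-\rho_\theta\rangle=\langle H,\rho-w\rangle\ge0 .
$$

So $\rho_\theta$ is the projection of $\theta s$ onto $\mathcal K$. It is continuous in $\theta$ and minimizes $\frac12P_0\rho^2-\theta S(\rho)$ over $\mathcal K$.

The set $\mathcal K$ contains $w$ and $2\rho^*-w$, which have shifts $0$ and $2D$. Comparison with them shows that $S(\rho_\theta)<D$ for very negative $\theta$ and $S(\rho_\theta)>D$ for large $\theta$. Choose $\theta$ with $S(\rho_\theta)=D$. Then $\rho_\theta$ has the least norm in $\mathcal K\cap\{S=D\}$.

If $\rho_\theta\ge0$, it equals $\rho^*$. If $\rho^*$ is bounded away from zero, then $\rho^*+\epsilon(\rho_\theta-\rho^*)$ solves (1) for small $\epsilon>0$, and strict convexity forces $\rho^*=\rho_\theta$. ∎

## B Multipliers and prices

This appendix sets up the estimates shared by the remaining proofs. The letter $C$ denotes a constant that may change, and $\|f\|=\sup_{\mathcal X}|f|$. For a unit vector $u$, let $c_u(y)=|y|-u\cdot y$. This function is nonnegative and subadditive. With $y_\perp$ the component of $y$ orthogonal to $u$,

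$$
|y_\perp|^2\le2|y|\,c_u(y),\qquad\text{and}\qquad c_u(y)\le\frac{|y_\perp|^2}{2u\cdot y}\quad\text{if }u\cdot y>0. \tag{5}
$$

In particular, $\{y:|y|\le t,\ c_u(y)\le\epsilon\}$ has volume at most $Ct(t\epsilon)^\alpha$.

A *scale* is a positive deterministic sequence $\sigma\to0$ such that

$$
1/N=O(\sigma^\alpha),\qquad\gamma=O(\sigma),\qquad\gamma=O(n\sigma^{\alpha+1}). \tag{6}
$$

Each proof will choose a scale. Let $\mathcal U_n$ be a deterministic $\sigma^2$-net of the unit sphere with $O(N^4)$ points.

**Concentration.** A function of $k$ independent variables that changes by at most $C/k$ when one variable is replaced deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2k\epsilon^2/C^2}$ [McDiarmid, 1989]. Since $\log N=o(n)$, a union bound gives two facts, both uniform over $u\in\mathcal U_n$.

- **(U1)** A statistic with differences $O(1/n)$ in the trial units is within $o_p(1)$ of its conditional mean given the twins.
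- **(U2)** A function of the twins with differences $O(1/N)$ is within $o_p(1)$ of its mean.

**Subsequences.** We use countably many instances of these facts and of the law of large numbers, with rational parameters and countable dense sets of test functions. Every subsequence has a further subsequence along which they all hold almost surely. We fix an outcome in this event and argue deterministically. To prove convergence, it suffices to identify all limit points, so we may take further subsequences that depend on the outcome.

**Lemma 1 (Multiplier).** *For large $n$, there is $\lambda\in L$ such that $\widehat\rho$ minimizes $W_1(\widehat P_1,\rho\widehat P_0)+\gamma\widehat P_0\rho^2-\lambda\cdot S_n(\rho)$ over all normalized weights. Moreover, $S_n(\widehat\rho)\to Dv$ and $\lambda\to v$.*

*Proof.* The quantity $P_1\ell$ is continuous in the direction $v$. Construction (4) therefore applies to every shift $y$ in a ball of $L$ around $Dv$. Evaluate its weight at the twins and normalize. For a countable dense set of such $y$, this gives bounded weights with $S_n\to y$ and $W_1\to|y|$.

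For large $n$, a convex combination of finitely many of these weights has $S_n=\widehat\Delta$. The minimum in (2) is thus bounded, and $S_n(\widehat\rho)\to Dv$.

For finite $\beta$, take $\lambda=2\beta\{\widehat\Delta-S_n(\widehat\rho)\}$. For $\beta=\infty$, the problem is a feasible convex quadratic program in the transport plan, so a multiplier exists. Since $W_1\ge|S_n|$, comparison with the weights above gives

$$
\lambda\cdot(y-Dv)\le|y|-D+o(1+|\lambda|).
$$

As $Dv$ is interior to the ball, $\lambda$ is bounded. Each of its limit points is a subgradient of the norm on $L$ at $Dv\neq0$, and hence equals $v$. ∎

Choose $u\in\mathcal U_n$ within $\sigma^2$ of $\lambda/|\lambda|$, so that $u\to v$. Define

$$
r(x,x')=\frac{c_u(x'-x)}{\sigma},\qquad f_n(x)=\frac{(\lambda-u)\cdot x}{\sigma},\qquad z=\frac{\gamma N}{n\sigma}.
$$

With $\theta_n=(|\lambda|-1)/\sigma$, we have $f_n(x)=\theta_n\,u\cdot x+O(\sigma)$ on $\mathcal X$.

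Let $\pi=n^{-1}\sum_{ij}q_{ij}\delta_{(X_i,Z_j)}$ be an optimal plan from $\widehat P_1$ to $\widehat Q$. Write $r_{ij}=r(X_i,Z_j)$ and $q_{\cdot j}=\sum_iq_{ij}$, so that $zq_{\cdot j}=\gamma\widehat\rho_j/\sigma$. By Lemma 1, $q$ minimizes

$$
\sum_{ij}q_{ij}\{r_{ij}-f_n(Z_j)\}+z\sum_jq_{\cdot j}^2
$$

over nonnegative matrices with unit row sums. Define the *price* at $x\in\mathbb R^d$ by

$$
h(x)=\min_j\{r(x,Z_j)-f_n(Z_j)+2zq_{\cdot j}\}.
$$

The optimality condition is

$$
q_{ij}>0\quad\Longrightarrow\quad h(X_i)=r_{ij}-f_n(Z_j)+2zq_{\cdot j}. \tag{7}
$$

For $\delta>0$, call $(x,t)$ *deep* if $t\ge4\delta$ and the ball of radius $4\delta$ around $x+tv$ lies in $\mathcal X$. Call unit $i$ *$M$-good* if, whenever $(X_i,t)$ is deep, some twin $l$ satisfies

$$
|Z_l-X_i-tv|\le2\delta,\qquad r_{il}\le dM/\delta,\qquad\gamma\widehat\rho_l\le M\sigma .
$$

**Lemma 2 (Control of prices).**

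*(a) For fixed $\delta$ and integer $M\ge1$, the fraction of units that are not $M$-good is at most*

$$
\frac{C_\delta}{M}\,\widehat Q(\gamma\widehat\rho>M\sigma)+C_\delta e^{-M^\alpha/C_\delta}+o(1).
$$

*(b) The sequence $\theta_n$ is bounded, and $\varepsilon(M):=\limsup_n\widehat P_1(h\ge M)$ tends to zero as $M\to\infty$. Every weak limit of $\pi$ is concentrated on $\{x'-x\in\mathbb R_+v\}$.*

*Proof.* (a) Partition space into columns parallel to $u$ whose cross-sections are cubes of side $\sqrt{M\sigma}$ and volume $A=(M\sigma)^\alpha$. Cut each column into cells of length $\delta$. Call a cell $J\subset\mathcal X$ *sparse* if $\widehat P_0(J)<P_0(J)/2$. Call it *heavy* if it is not sparse and all its twins have $\gamma\widehat\rho_j>M\sigma$.

If $(X_i,t)$ is deep and $n$ is large, the cell containing $X_i+tu$ lies within $2\delta$ of $X_i+tv$. By (5), its points $x'$ have $r(X_i,x')\le dM/\delta$. A unit is therefore good if its column has no sparse or heavy cell.

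For sparse cells, consider

$$
G=\sum_{J\subset\mathcal X}\{\tfrac34P_0(J)-\widehat P_0(J)\}_+ .
$$

Since $NP_0(J)\ge M^\alpha/C_\delta$, Chernoff's bound gives $\mathbb EG\le e^{-M^\alpha/C_\delta}$, and (U2) applies to $G$. There are at most $C_\delta G/A$ sparse cells, and each column has $P_1$-mass at most $CA$. By (U1), their columns contain a fraction at most $C_\delta e^{-M^\alpha/C_\delta}+o(1)$ of the units.

Heavy cells exist only if $\gamma>0$, and each has $\widehat Q$-mass at least $AM\sigma/(C_\delta\gamma)$. Their number is therefore at most

$$
\frac{C_\delta\,\gamma\,\widehat Q(\gamma\widehat\rho>M\sigma)}{AM\sigma}.
$$

Let $K=\lceil C_1M^\alpha\max(1,n\sigma^\alpha)\rceil$ with $C_1$ large. By (6), taking at most $K$ units from each column with a heavy cell accounts for a fraction at most $C_\delta M^{-1}\widehat Q(\gamma\widehat\rho>M\sigma)$.

The remaining fraction is at most $n^{-1}\sum(n_{\rm col}-K)_+$, where the sum is over all columns and $n_{\rm col}$ counts units. Its mean is at most the probability that $K$ or more other units share the column of $X_1$. This is at most $2^{-K}$ by Chernoff's bound. Applying (U1) proves (a).

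(b) Fix $\xi\in(0,1)$. As $\delta\to0$, the $P_1$-probability that $(X,\xi\ell(X))$ is deep tends to one. Take a good unit $i$ with this property, and let $l$ be its twin for $t=\xi\ell(X_i)$. By (7), $q_{ij}>0$ implies

$$
\theta_n\,u\cdot(Z_l-Z_j)\le C_\delta M .
$$

If $\theta_n\to+\infty$ along a subsequence, then $u\cdot(Z_j-X_i)\ge\xi\ell(X_i)-2\delta-o(1)$ for these pairs. Average under $\pi$, and let $n\to\infty$, $M\to\infty$, and $\delta\to0$ in this order. We obtain $D\ge\xi P_1\ell$, which is false for $\xi$ near one. If $\theta_n\to-\infty$, the same argument gives $D\le\xi P_1\ell$, which is false for small $\xi$.

Thus $\theta_n$ is bounded, and $B=1+\sup_n\|f_n\|$ is finite. The good units just considered have $h(X_i)\le C_\delta M+B$, so $\varepsilon(M)\to0$. Finally, if $h(X_i)\le M$ and $q_{ij}>0$, then $c_u(Z_j-X_i)\le(M+B)\sigma\to0$. This proves the last claim. ∎

We now pass to a subsequence along which $f_n\to\theta s$ uniformly on $\mathcal X$ and $\pi$ converges weakly. The limit $\overline Q$ of $\widehat Q$ satisfies

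$$
\overline Q\succeq P_1,\qquad\overline Qs=P_1s+D. \tag{8}
$$

For $M\ge B$ and $h(X_i)\le M$, condition (7) also gives

$$
q_{ij}\le M\min(1,1/z)\,\mathbf 1\{r_{ij}\le2M\}, \tag{9}
$$

where $1/0=\infty$. Call the scale *thin* if

$$
\sigma^\alpha\min(1,1/z)=O(1/N). \tag{10}
$$

## C Proof of Theorem 2

### Part (a)

Take $\sigma=\gamma$, which is a scale because $n\gamma^\alpha\to\infty$. Then $zq_{\cdot j}=\widehat\rho_j$.

**Structure of the weights.** Subadditivity gives

$$
h(x)\le h(x')+r(x,x'), \tag{11}
$$

so $h$ is nondecreasing along $u$. By definition, $h(Z_j)\le2\widehat\rho_j-f_n(Z_j)$. If $q_{ij}>0$ for some $i$, then (7) and (11) force equality. Therefore

$$
2\widehat\rho_j=(h+f_n)_+(Z_j),\qquad\text{and}\qquad q_{ij}>0\ \Longrightarrow\ h(Z_j)\le h(X_i).
$$

For an integer $M>B$, set $h^M=\min(h,M)$ and $\rho^M=(h^M+f_n)_+/2$. Then $|h^M|\le M$, and $0\le\rho^M\le\min(M,\widehat\rho)$ at the twins. Moreover,

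$$
\widehat P_0(\widehat\rho-\rho^M)\le\widehat Q(h>M)\le\varepsilon(M)+o(1). \tag{12}
$$

**A law of large numbers for the prices.** We claim that $(\widehat P_k-P_k)(gh^M)\to0$ for $k\in\{0,1\}$ and continuous $g$.

Use cells of length $\delta$ along $u$ and transverse side $\delta\sqrt\gamma$. Only $O_\delta(\gamma^{-\alpha})=o(n)$ cells meet $\mathcal X$. By Cauchy–Schwarz, $\sum_J|\widehat P_k(J)-P_k(J)|$ has mean $o(1)$. It tends to zero by (U1) and (U2).

For consecutive cells $J_1,J_2,\dots$ of a column, (5) and (11) give

$$
\sup_{J_l}h^M\le\inf_{J_{l+2}}h^M+d\delta .
$$

By telescoping, the oscillations of $h^M$ on the $O(1/\delta)$ relevant cells of a column sum to at most $4M+C$. Hence $\sum_JP_k(J)\operatorname{osc}_Jh^M\le CM\delta$. Bounding $gh^M$ by its extrema on each cell and letting $\delta\to0$ proves the claim. For $k=0$, approximation in $L^1(P_0)$ and the ordinary law of large numbers extend it to $g=\rho^*$.

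**Comparison with the oracle.** Let $O_n\to I$ be rotations with $O_nv=u$. The function $h^M\circ O_n$ is nondecreasing along $v$, so its mean under $P_1$ is at most its mean under $Q^*$. Rotations act continuously on integrable densities, and therefore $P_1h^M\le Q^*h^M+o(1)$. Also $\widehat Qf_n-Q^*f_n\to0$ by (8). Since $2\rho^M=h^M+f_n$ wherever $\widehat\rho>0$,

$$
\begin{aligned}
2\widehat P_0(\rho^M)^2&\le\widehat Q(h^M+f_n)\le\widehat P_1h^M+\widehat Qf_n\\
&\le Q^*(h^M+f_n)+o(1)\le2\widehat P_0(\rho^*\rho^M)+o(1).
\end{aligned} \tag{13}
$$

**Conclusion.** Along a subsequence, $\rho^M\widehat P_0$ converges weakly to $\bar\rho^MP_0$ for every $M$, with $\bar\rho^M\le M$. Approximation by continuous functions gives $\widehat P_0(\rho^*\rho^M)\to P_0(\rho^*\bar\rho^M)$. The inequality $(\rho^M)^2\ge2g\rho^M-g^2$ for continuous $g$ gives $\liminf\widehat P_0(\rho^M)^2\ge P_0(\bar\rho^M)^2$. By (13) and Cauchy–Schwarz, $P_0(\bar\rho^M)^2\le P_0(\rho^*)^2$.

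By (12), $\bar\rho^M$ increases to a density $\bar\rho$ of $\overline Q$ with respect to $P_0$. This density solves (1) by (8), and its norm is at most that of $\rho^*$. Hence $\bar\rho=\rho^*$. Using (13) again,

$$
\limsup_n\widehat P_0(\rho^M-\rho^*)^2\le P_0\{\rho^*(\rho^*-\bar\rho^M)\},
$$

which tends to zero as $M\to\infty$. Together with (12), this proves part (a).

### Part (b)

Restrict to a subsequence on which $a_n$ is bounded. Then $\sigma=\max\{N^{-1/\alpha},(\gamma/n)^{1/(\alpha+1)}\}$ satisfies (6). It is thin, because $N\sigma^\alpha$ equals either $1$ or $z$.

Fix a ball of radius $10\delta$ in $\mathcal X$. Let $E_t$ be the set of $x\in\mathcal X$ such that $x-tv\notin\mathcal X$ and the line $x+\mathbb Rv$ passes at distance less than $\delta$ from the center of this ball. For $t<\delta$, this set is relatively open and has volume proportional to $t$. Thus $Q^*(E_t)\ge ct$ for some $c>0$.

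Suppose that $x'\in E_t$, $x\in\mathcal X$, and $x'-x\in\mathbb R_+v$. Convexity gives $x\in E_t$ and $|x'-x|<t$. By Lemma 2(b) and the portmanteau theorem,

$$
\overline Q(E_t)\le\liminf_n\pi\{x\in E_t,\ |x'-x|<t\}.
$$

For $M\ge B$, condition (7) gives $\widehat Q(\gamma\widehat\rho>M\sigma)\le\widehat P_1(h\ge M)$. By Lemma 2(a), units that are not $M$-good contribute at most $C\varepsilon(M)/M+Ce^{-M^\alpha/C}$ in the limit.

Every $x\in E_t$ belongs to a deep pair, obtained by moving to the point of its line nearest the center. Good units in $E_t$ therefore have price at most $M'=CM$. By (9), they contribute at most

$$
\frac1n\sum_i\mathbf 1_{E_t}(X_i)\min\Big[1,\ M'\min(1,1/z)\,\#\{j:|Z_j-X_i|<t,\ r_{ij}\le2M'\}\Big].
$$

For each fixed $u$, the volume bound after (5), together with (10), shows that this statistic has mean at most $Ct(tM)^{\alpha+1}$. Its conditional mean given the twins has differences $C_M\sigma^\alpha\min(1,1/z)=O(1/N)$. Facts (U1) and (U2) now give

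$$
\overline Q(E_t)\le C\varepsilon(M)/M+Ce^{-M^\alpha/C}+Ct(tM)^{\alpha+1}.
$$

Take $M=\lceil\xi/t\rceil$, let $t\to0$, and then let $\xi\to0$. This yields $\overline Q(E_t)=o(t)$, so no limit point equals $Q^*$. A countable family of smooth functions determines weak convergence, which gives the claim about $\widehat\tau$. ∎

## D Proof of Theorem 3

Prices can be very large near the boundary. We therefore allow each unit to leave mass unassigned at price $M$. For continuous $f$ and an integer $M>\|f\|$, define

$$
V_n(f)=\min_{q\ge0,\ \sum_jq_{ij}\le1}\ \frac1n\Big[\sum_{ij}q_{ij}\{r_{ij}-f(Z_j)-M\}+z\sum_jq_{\cdot j}^2\Big]. \tag{14}
$$

This value is $1$-Lipschitz in $f$.

**Lemma 3 (Reduction to values).** *Suppose that the scale is thin. Suppose also that, for all $f$ and $M$, the expectation $\mathbb EV_n(f)$ tends to the same limit $V^M(f)$ along every deterministic sequence $u\to v$. Then, for continuous $g$ and large $M$,*

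$$
\overline Qg\le V^M(\theta s)-V^M(\theta s+g)+\|g\|\,\varepsilon(M). \tag{15}
$$

*Proof.* For a feasible $q'$ in (14), put

$$
h_i'=\min\Big[M,\ \min_j\{r_{ij}-f(Z_j)+2zq'_{\cdot j}\}\Big].
$$

It is optimal exactly when each row $i$ uses only twins that attain $h_i'$, and has unit sum whenever $h_i'<M$. In particular, minimizers satisfy (9).

Deleting entries of total size $\epsilon$ raises the objective by at most $2M\epsilon/n$. Replacing one unit thus changes $V_n$ by at most $2M/n$. Deleting twin $j$ raises $V_n$ by an amount between zero and $2Mq'_{\cdot j}/n$. By (5), (9), and (10), this amount has conditional mean $O(1/N)$ given the twins. Facts (U1) and (U2) imply that $V_n(f)\to V^M(f)$ also for our data-dependent $u$.

We next find a minimizer $q'$ for $f=f_n$ that satisfies $q'_{\cdot j}\le q_{\cdot j}$ for all $j$ and has unit row sums wherever $h(X_i)<M$. If $z=0$, delete the other rows of $q$.

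If $z>0$, take any minimizer and let $J=\{j:q'_{\cdot j}>q_{\cdot j}\}$. Let $I$ be the set of rows in which $q'$ uses $J$. For $i\in I$, we have $h_i'>h(X_i)$. If also $q_{il}>0$, then

$$
r_{il}-f_n(Z_l)+2zq_{\cdot l}=h(X_i)<h_i'\le r_{il}-f_n(Z_l)+2zq'_{\cdot l},
$$

so $l\in J$. It follows that $\sum_Jq_{\cdot j}\ge|I|\ge\sum_Jq'_{\cdot j}$, and $J$ must be empty. Then $h_i'\le h(X_i)$, which gives the required row sums.

The twin marginal $\widehat Q'$ of $q'/n$ thus lies below $\widehat Q$ and misses mass at most $\widehat P_1(h\ge M)$. Using $q'$ as a competitor gives $V_n(f_n+g)\le V_n(f_n)-\widehat Q'g$. Passing to the limit proves (15). ∎

**Choice of scale.** If $\kappa<\infty$, take $\sigma=N^{-1/\alpha}$. Then

$$
z=\kappa_n,\qquad \gamma/\sigma=(a_n^\alpha\kappa_n)^{1/(\alpha+1)}.
$$

If $\kappa=\infty$, take $\sigma=(\gamma/n)^{1/(\alpha+1)}$. Then

$$
z=N\sigma^\alpha=\kappa_n^{\alpha/(\alpha+1)}\to\infty,\qquad\gamma/\sigma=a_n^{\alpha/(\alpha+1)}.
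$$

Both are thin scales with $\gamma/\sigma\to0$. We compute $\lim\mathbb EV_n(f)$ along a deterministic sequence $u\to v$.

**Decoupling the units.** Let $F_n(x)$ be the minimum of the bracket in (14) for a single unit at $x$, and let $q_j(x)$ be a minimizer. Expanding the square gives

$$
0\le V_n(f)-\widehat P_1F_n\le\frac zn\sum_j\sum_{i\ne i'}q_j(X_i)q_j(X_{i'}).
$$

By (5), (9), and (10), $P_1q_j=O(1/N)$ uniformly in the twins. The right side therefore has mean $O(zn/N)=O(\gamma/\sigma)\to0$.

**The limit for one unit.** Fix an interior point $x$, and write a twin as $x+tu+\sqrt\sigma\,\zeta$ with $\zeta\perp u$. The Jacobian is $\sigma^\alpha$. The cost $r$ tends to $|\zeta|^2/(2t)$ for $t>0$ and to infinity for $t<0$. By (5), $\zeta$ is bounded on $\{r\le2M\}$. By dominated convergence, $\sigma^{-\alpha}$ times the law of $(t,r)$, restricted to this set, converges weakly to the restriction of $\Lambda_x$. Twins outside this set do not affect $F_n(x)$.

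If $\kappa<\infty$, let $\Xi$ be the Poisson process of Section 2.2 and put $\bar\kappa=\kappa$. If $\kappa=\infty$, put $\Xi=\Lambda_x$ and $\bar\kappa=1$. Define

$$
F_x^M(f)=\min_{q\ge0,\ \int q\,d\Xi\le1}\int\big[q\{r-f(x+tv)-M\}+\bar\kappa q^2\big]\,d\Xi .
$$

We claim that $F_n(x)$ converges in distribution to $F_x^M(f)$.

For $\kappa<\infty$, we use the Poisson limit theorem [Resnick, 1987, Proposition 3.21]. It states that $N$ independent, identically distributed points converge to a Poisson process on a compact set if $N$ times their law converges weakly there to a finite intensity. The value $F_n(x)$ is continuous in the finite configuration and in $z\in[0,\infty)$, so the claim follows.

For $\kappa=\infty$, Lagrange duality gives

$$
F_n(x)=\max_{|b|\le M}\Big[b-M-\frac1{4z}\sum_j\{b+f(Z_j)-r(x,Z_j)\}_+^2\Big].
$$

The sum divided by $z$ has variance $O(1/z)$, and its mean tends to the corresponding integral against $\Lambda_x$. Monotonicity and continuity of the limit make the convergence uniform in $b$. The limiting maximum is the dual formula for $F_x^M(f)$.

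Since $|F_n|\le2M$, Lemma 3 applies with $V^M(f)=\int\mathbb EF_x^M(f)\,dP_1(x)$.

**Identification of the population.** Define

$$
F_x(f)=\min_{q\ge0,\ \int q\,d\Xi=1}\int\big[q\{r-f(x+tv)\}+\bar\kappa q^2\big]\,d\Xi .
$$

For $\kappa>0$, its minimizer is $q_f=\{b+f(x+tv)-r\}_+/(2\bar\kappa)$, with $b$ chosen to normalize. For $\kappa=0$, it is the indicator of the almost surely unique best point. For $f=\theta s$, these rules give the step $T$ of Section 2.2. In particular, integrating out $r$ gives (3).

For all sufficiently large $M$, $F_x^M(f)=F_x(f)-M$. The differences in (15) are bounded by $\|g\|$, so we may let $M\to\infty$. Replacing $g$ by $\epsilon g$ gives

$$
\overline Qg\le\int\mathbb E\,\frac{F_x(\theta s)-F_x(\theta s+\epsilon g)}{\epsilon}\,dP_1(x)\le\int\mathbb E\int g(x+tv)\,q_{\theta s+\epsilon g}\,d\Xi\,dP_1(x).
$$

As $\epsilon\downarrow0$, $q_{\theta s+\epsilon g}\to q_{\theta s}$ in $L^1(\Xi)$. For $\kappa>0$, this holds because $b$ changes by at most $\epsilon\|g\|$. For $\kappa=0$, the best point is eventually unchanged. Hence $\overline Qg\le Q_{\kappa,\theta}g$. Applying this also to $-g$ gives $\overline Q=Q_{\kappa,\theta}$, and $\mathbb ET=D$ follows from (8).

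**Uniqueness.** Suppose that $\theta\ne\theta'$ both give $\mathbb ET=D$. For the same $x$ and $\Xi$, let $q$ and $q'$ be the two minimizers. Adding their optimality conditions gives

$$
(\theta'-\theta)\int t\,(q'-q)\,d\Xi\ge2\bar\kappa\int(q'-q)^2\,d\Xi\ge0 .
$$

The left side has mean zero over $x$ and $\Xi$, so it vanishes almost surely. For $\kappa>0$, this gives $q=q'$. For $\kappa=0$, it says that the two selected steps are equal. In both cases $Q_{\kappa,\theta}=Q_{\kappa,\theta'}$. All limit points of $\widehat Q$ therefore equal $Q_\kappa$. ∎

## E Proof of Theorem 4

Take $\sigma=\gamma$. Then $z=N/n$ and $n\sigma^\alpha\to a^\alpha$, so this is a thin scale. The units no longer decouple, and we use a block decomposition of the kind standard in Euclidean optimization [Yukich, 1998].

**Convergence of the value.** Fix $f$, $M$, a deterministic sequence $u\to v$, and rotations $O_n\to I$ with $O_nv=u$. Partition space into columns parallel to $u$ with transverse side $R\sqrt\gamma$. Let $V_n^R$ be the value of (14) when each unit may use only twins in its own column.

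By (5) and (9), a minimizer of (14) moves mass transversally by at most $C\sqrt{M\gamma}$. Deleting the units within this distance of a column wall shows that, for large $n$,

$$
0\le\mathbb EV_n^R-\mathbb EV_n(f)\le C_M/R. \tag{16}
$$

By Lagrange duality, the contribution of one column to $nV_n^R$ is

$$
G=\max_{|b_i|\le M}\Big[\sum_i(b_i-M)-\frac14\int\max_i\{b_i+f(x')-r(X_i,x')\}_+^2\,d\Gamma(x')\Big].
$$

Here $i$ ranges over the units of the column, and $\Gamma$ puts mass $n/N$ on each of its twins. We set $G=0$ if there are no units.

For $x\perp v$, consider the column containing $O_nx$. Rescale its transverse coordinates by $\gamma^{-1/2}$ to obtain coordinates $(t,\zeta)\in\mathbb R\times[0,R]^{d-1}$. For almost every $x$, both densities, extended by zero, are continuous at $x+tv$ for almost every $t$. For such $x$, the following independent limits hold in distribution.

- The units converge to a Poisson process with intensity $a^\alpha p_1(x+tv)\,dt\,d\zeta$.
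- If $\nu>0$, then $\Gamma$ converges to $\nu$ times a Poisson process with intensity $\nu^{-1}a^\alpha p_0(x+tv)\,dt\,d\zeta$. If $\nu=0$, it converges to $a^\alpha p_0(x+tv)\,dt\,d\zeta$.

The cost from $(t,\zeta)$ to $(t',\zeta')$ tends to $|\zeta'-\zeta|^2/\{2(t'-t)\}$ for $t'>t$ and to infinity for $t'<t$, locally uniformly off $t'=t$. Almost surely, the limiting twin measure gives no mass to the levels $t$ of the limiting units. The integrands in $G$ are uniformly bounded and uniformly Lipschitz in $(b_i)$. Hence $G$ converges in distribution.

Moreover, $|G|$ is at most $2M$ times the number of units in the column, and this number has uniformly bounded second moment. Thus $\mathbb EG$ is bounded and tends to a limit $\Psi_R(x)$ that does not depend on the sequence $u$. Dominated convergence gives

$$
\mathbb EV_n^R\to\frac1{a^\alpha R^{d-1}}\int_{v^\perp}\Psi_R(x)\,dx .
$$

Letting $R\to\infty$ in (16) proves the hypothesis of Lemma 3. The limit $V^M$ depends on the tuning only through $a$ and $\nu$.

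**Smoothness of the value.** Let $q'$ minimize (14) for $f$. Any feasible $q''$ has objective at least $V_n(f)+(z/n)\sum_j(q''_{\cdot j}-q'_{\cdot j})^2$. Completing the square and using $zn=N$ gives

$$
V_n(f+g)\ge V_n(f)-\frac1n\sum_jq'_{\cdot j}\,g(Z_j)-\frac14\|g\|^2 .
$$

The functions $V^M-V^M(0)$ are $1$-Lipschitz, so they converge pointwise on $C(\mathcal X)$ to some $V$ along a deterministic subsequence of $M$. Adding the last inequality for $g$ and $-g$ and passing to the limit gives

$$
V(f+g)+V(f-g)-2V(f)\ge-\tfrac12\|g\|^2. \tag{17}
$$

**Uniqueness of the limit.** Let $(\overline Q,\theta)$ and $(\overline Q',\theta')$ be two limit points, possibly from different outcomes or subsequences. By (15), for all continuous $g$,

$$
V(\theta s+g)\le V(\theta s)-\overline Qg,\qquad V(\theta's+g)\le V(\theta's)-\overline Q'g .
$$

By (8), $\overline Qs=\overline Q's$. Taking $g=(\theta'-\theta)s$ in the first inequality and its negative in the second gives $V(\theta's)=V(\theta s)-(\theta'-\theta)\overline Qs$. The second inequality can therefore be rewritten as $V(\theta s+g)\le V(\theta s)-\overline Q'g$.

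Apply this with $-g$, add the first inequality, and use (17). We obtain $(\overline Q-\overline Q')g\le\frac12\|g\|^2$ for every continuous $g$. Scaling $g$ toward zero shows that $\overline Q=\overline Q'$.

All limit points thus equal one deterministic law $Q^{a,\nu}$. It dominates $P_1$ by (8), and the last assertion follows from Theorem 2(b). ∎
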